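# Desingularization of Polynomial Size and Quadratic Convergence for Analytic Monotone Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complementarity problems over a symmetric cone in $\mathbb R^n$, such as a product of second-order and semidefinite cones, whose mapping is real-analytic and monotone on $\mathbb R^n$. The only further assumption is that a solution exists. We show that a point far enough along the path of a combined smoothing and regularization method determines a square system of at most $n(n+3)/2$ equations with a *nonsingular* root, from which an exact solution can be read off. This bound does not depend on how degenerate the problem is. We obtain an algorithm whose iterates converge R-quadratically to a solution after a finite initial phase, whose length we do not bound. Each later iteration needs $O(n^6)$ arithmetic operations and $O(n^4)$ directional derivatives of the mapping, possibly of higher order. For a polynomial mapping this cost is polynomial in the length of its dense coefficient list. For an affine mapping on a product of second-order cones it is $O(n^3)$. Analyticity cannot be weakened to infinite differentiability.

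**Key words.** second-order cone, symmetric cone, complementarity problem, smoothing method, regularization method, degeneracy, quadratic convergence

**AMS subject classifications.** 90C33, 90C22, 65K05

## 1 Introduction

This paper is concerned with the complementarity problem

$$\text{Find } (x,y)\in\mathbb R^n\times\mathbb R^n \ \text{ such that }\ x\in\mathcal K,\ \ y\in\mathcal K,\ \ \langle x,y\rangle=0,\ \ y=f(x), \tag{1.1}$$

where $\mathcal K\subset\mathbb R^n$ is a symmetric cone. When $\mathcal K$ is a product of second-order cones, (1.1) is the second-order cone complementarity problem (SOCCP). Nonlinear and semidefinite complementarity problems are other special cases. Except in Proposition 6.1, we assume the following.

**Assumption A.** The mapping $f:\mathbb R^n\to\mathbb R^n$ is real-analytic and monotone, and (1.1) has a solution.

Hayashi, Yamashita and Fukushima [8] combined the smoothing functions of [6] with Tikhonov regularization. They proved that their method converges quadratically on monotone SOCCPs if the solution set is nonempty and bounded and the limits of the Newton matrices are nonsingular. Conditions of this kind can fail severely. Consider the second-order cone program

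$$\text{Minimize } z_m\quad\text{subject to}\quad z_i^2\le z_{i+1}\quad(i=1,\dots,m-1).$$

Its only solution is $0$, but a feasible point with objective value $\delta$ can have $z_1=\delta^{1/2^{m-1}}$.

Several approaches to degeneracy have been developed. One weakens the regularity assumptions, for example to weak second-order and constraint qualification conditions [5] or to Hölder error bounds with a large enough exponent [12]. Another extrapolates the Puiseux series of a path [16]. Recent results of this kind cover singular systems of corank one [9] and semidefinite programs [15]. The predictors in [15] have order at least the ramification index of the path, and this index can be exponential in the dimension [1, 2]. A third approach is deflation [7, 13], which adds equations until the root becomes regular. Each deflation step can multiply the size of the system. We know of no published method that converges quadratically on every solvable monotone problem with iterations of polynomial cost, even for affine $f$.

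In this paper, we show that under Assumption A all degeneracy can be removed in one step, at polynomial size. From a point far enough along the smoothing and regularization path, we construct a square system with at most $n(n+3)/2$ unknowns. It has a nonsingular root that yields an exact solution of (1.1) (Theorem 5.1). This gives an algorithm that converges R-quadratically after a finite initial phase, using $O(n^6)$ arithmetic operations and $O(n^4)$ directional derivatives of $f$ per iteration (Theorem 5.2). Strict complementarity, uniqueness, bounded solution sets, interior points and error bounds are not required. We work in exact arithmetic, use higher derivatives when $f$ is nonlinear, and do not bound the length of the initial phase.

The unknowns of the system are a point and two flags of subspaces. One flag records the rates at which the path approaches the boundary of $\mathcal K$, and the other records how flat $f$ is. A null vector of the Jacobian would produce a symmetry of a rescaled limit problem, and monotonicity excludes such symmetries.

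Several ingredients have precedents. Rescaled limits of central paths were studied for a special class of degenerate semidefinite programs in [3]. Our normal form for $f$ extends Schulz's normal form for convex functions of finite type [17] to monotone mappings. Identifying a face and then solving linear equations is the idea of finite termination in linear programming [19]. The symmetry argument was suggested by the uniqueness of optimal destabilizing flags in invariant theory [11].

Section 2 collects facts about symmetric cones and the path. Section 3 describes the asymptotic structure of the path and of $f$. Section 4 introduces the equations and proves nonsingularity. Section 5 gives the algorithm, and Section 6 discusses the scope of the results.

## 2 Preliminaries

We write $S(x)$ and $W(x)$ for the symmetric and skew-symmetric parts of the Jacobian $f'(x)$, and $\delta^i$ for the $i$th coordinate vector. We also put

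$$\beta(x,x'):=\langle f(x)-f(x'),x-x'\rangle .$$

Monotonicity means that $\beta\ge0$, or equivalently that $S(x)\succeq0$ for all $x$.

### 2.1 Spectral factorization and automorphisms

The cone $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra with product $\circ$ and unit $e$. Let $L_x$ be the symmetric matrix of $z\mapsto x\circ z$, and let $Q_x:=2L_x^2-L_{x\circ x}$. We use the following facts from [4].

**(J1)** Each $x$ has a spectral factorization $x=\sum_i\lambda_ic_i$, and $x\in\operatorname{int}\mathcal K$ if and only if all spectral values $\lambda_i$ are positive. The elements $x^{-1}$, $\log x$ and $\exp x$ are defined through the spectral values. The eigenvalues of $L_x$ include all $\lambda_i$ and lie in their convex hull. We have $Q_{\exp x}=\exp(2L_x)$. On $\operatorname{int}\mathcal K$, the derivative of $x\mapsto x^{-1}$ is $-Q_x^{-1}$, and $Q_x^{1/2}x^{-1}=Q_x^{-1/2}x=e$.

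**(J2)** Let $\mathcal G$ be the identity component of the linear automorphism group of $\mathcal K$. Its Lie algebra $\mathfrak g$ contains every $L_x$. For $g\in\mathcal G$ we have $Q_{gx}=gQ_xg^T$ and $(gx)^{-1}=g^{-T}x^{-1}$. The stabilizer of an interior point is compact. The stabilizer of $e$ consists of orthogonal automorphisms of the algebra. It acts transitively on the elements with prescribed spectral values in each simple factor.

**(J3)** If the spectral values of $h$ lie in $[0,1]$, then $\ker L_h$ and $\ker(I-L_h)$ are the spans of two orthogonal faces of $\mathcal K$. The orthogonal projection onto either space maps $\operatorname{int}\mathcal K$ into the relative interior of the corresponding face.

For fixed $h$, we say that $A\in\mathfrak g$ has *degree* $\kappa$ if $L_hA-AL_h=\kappa A$. Such an $A$ maps the eigenspace of $L_h$ for $\alpha$ into that for $\alpha+\kappa$. The space $\mathfrak g$ is the direct sum of its parts of fixed degree. Let $\mathfrak n(h)$ be the sum of the parts of positive degree. Its elements are nilpotent.

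**Lemma 2.1** *If $0\ne A\in\mathfrak n(h)$ and $\xi\in\operatorname{int}\mathcal K$, then $\langle A\xi,A^T\xi^{-1}\rangle>0$. In particular, $\dim\mathfrak n(h)\le n$.*

**Proof.** Differentiating $(\exp(tA)\xi)^{-1}=\exp(-tA^T)\xi^{-1}$ gives $A^T\xi^{-1}=Q_\xi^{-1}A\xi$. So it suffices to show that $A\xi\neq0$. If $A\xi=0$, then $\exp(tA)$ lies in a compact stabilizer. It is then a bounded polynomial in $t$, and hence $A=0$. ∎

### 2.2 Smoothing and regularization path

For $\mu>0$ and $x\in\operatorname{int}\mathcal K$, define

$$F_\mu(x):=f(x)+\mu x-\mu x^{-1}.$$

For second-order cones, $F_\mu(x)=0$ is equivalent to the subproblem of [8] with smoothing function $(\alpha+\sqrt{\alpha^2+4})/2$, smoothing parameter $\sqrt\mu$ and regularization parameter $\mu$.

**Proposition 2.1**

(a) *$F_\mu$ has a unique zero $x(\mu)$, and $\|x-x(\mu)\|\le\|F_\mu(x)\|/\mu$. Newton's method with Armijo line search on $\|F_\mu\|^2$ converges to $x(\mu)$ from every point of $\operatorname{int}\mathcal K$.*

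(b) *For some integer $q\ge1$, the function $s\mapsto x(s^q)$ extends analytically to $s=0$. With $x^*:=\lim_{\mu\downarrow0}x(\mu)$ and $y^*:=f(x^*)$, the pair $(x^*,y^*)$ solves (1.1).*

(c) *As $\mu\downarrow0$, we have $\beta(x(\mu),x^*)=O(\mu)$ and $\|Q_{x(\mu)}^{-1/2}\,\mu\dot x(\mu)\|=O(1)$.*

**Proof.** The Jacobian of $F_\mu$ is $f'(x)+\mu I+\mu Q_x^{-1}$, so $F_\mu$ is strongly monotone with modulus $\mu$. Its norm tends to infinity at infinity and at the boundary of $\mathcal K$. Thus $\|F_\mu\|^2$ has compact level sets in $\operatorname{int}\mathcal K$, on which the Jacobian is nonsingular. This gives (a).

Let $x^\circ$ be a solution and let $x=x(\mu)$. Since $\langle x^{-1},x^\circ\rangle\ge0$ and $\langle f(x^\circ),x\rangle\ge0$,

$$0\le\beta(x,x^\circ)\le\mu\big(\|e\|^2-\langle x,x-x^\circ\rangle\big). \tag{2.1}$$

Hence $x(\mu)$ is bounded. Its graph is the semianalytic set defined by $\mu>0$, $x\in\operatorname{int}\mathcal K$ and $x\circ(f(x)+\mu x)=\mu e$. By the curve selection lemma [14], a cluster point $(0,x^*)$ of the graph is the endpoint of an analytic arc in the graph. We may parametrize this arc so that $\mu=s^q$. Passing to the limit in $f(x)+\mu x=\mu x^{-1}\in\mathcal K$ and $\langle x,\mu x^{-1}\rangle=\mu\|e\|^2$ completes the proof of (b).

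The first estimate in (c) is (2.1) with $x^\circ=x^*$. For the second, differentiate $F_\mu(x(\mu))=0$ and take the inner product with $d:=\mu\dot x$. Monotonicity gives

$$\|d\|^2+\|Q_x^{-1/2}d\|^2\le\langle x^{-1}-x,d\rangle\le\|e\|\,\|Q_x^{-1/2}d\|+\|x\|\,\|d\|,$$

and the estimate follows. ∎

## 3 Asymptotic structure

### 3.1 Scaling of the path

The spectral vectors of $x(\mu)$ rotate with $\mu$. We show that a one-parameter group with *fixed* eigenvectors nevertheless keeps the path away from the boundary of $\mathcal K$.

**Proposition 3.1** *There is an element $h$, with rational spectral values in $[0,1]$, such that as $\mu\downarrow0$*

$$\frac{\log x(\mu)}{\log\mu}=h+O\Big(\frac1{|\log\mu|}\Big),$$

*and $\xi(\mu):=\mu^{-L_h}x(\mu)$ stays in a compact subset of $\operatorname{int}\mathcal K$. The points $x^*$ and $y^*$ lie in the relative interiors of the faces that span $\ker L_h$ and $\ker(I-L_h)$, respectively.*

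**Proof.** Put $Q(s):=Q_{x(s^q)}$. By Rellich's theorem [10], this analytic family of symmetric matrices can be written near $s=0$ as $P\Gamma P^T$, with $P$ orthogonal, $\Gamma$ diagonal, and both analytic. Let $k_i$ be the order of vanishing of $\Gamma_{ii}$, and let $K:=\operatorname{diag}(k_i)$. Then

$$\frac{\log Q}{\log\mu}=\frac1qP(0)KP(0)^T+O\Big(\frac1{|\log\mu|}\Big).$$

Since $\log Q_x=2L_{\log x}$, the first term on the right equals $2L_h$ for some $h$ with rational spectral values. Applying both sides to $e$ gives the stated expansion. The spectral values of $h$ lie in $[0,1]$ because $x(\mu)$ and $\mu x(\mu)^{-1}$ are bounded.

By (J2), $Q_x^{-1/2}Q_{x+td}\,Q_x^{-1/2}=Q_{e+t\hat d}$ with $\hat d=Q_x^{-1/2}d$. Proposition 2.1(c) therefore shows that $Q^{-1/2}(sQ')Q^{-1/2}$ is bounded. Put $\Omega:=sP^TP'$. In the basis $P$, the off-diagonal entries of this bounded matrix are

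$$\Omega_{il}\,(\Gamma_{ll}-\Gamma_{ii})/\sqrt{\Gamma_{ii}\Gamma_{ll}} .$$

Hence $\Omega_{il}$ vanishes to order at least $|k_i-k_l|/2$.

The matrix $\hat P:=P(0)^TP$ satisfies $s\hat P'=\hat P\Omega$ and $\hat P(0)=I$. Its Taylor coefficients obey $\nu\hat P_\nu=\sum_{t=1}^\nu\hat P_{\nu-t}\Omega_t$. By induction on $\nu$ and the triangle inequality, the $(i,l)$ entry of $\hat P_\nu$ is zero unless $\nu\ge|k_i-k_l|/2$. Thus $s^{-K/2}\hat Ps^{K/2}$ is bounded, and its determinant is one.

It follows that $Q_{\xi(\mu)}=\mu^{-L_h}Q\,\mu^{-L_h}$ and its inverse are bounded, which proves the claim about $\xi(\mu)$. The last assertion follows from (J3) by passing to the limit in $x(\mu)=\mu^{L_h}\xi(\mu)$ and $\mu x(\mu)^{-1}=\mu^{I-L_h}\xi(\mu)^{-1}$. ∎

### 3.2 Normal form of a monotone mapping

Define

$$\mathcal N:=\{d\mid S(x)d=0\text{ for all }x\},\qquad R_p(u):=f(p+u)-f(p)-W(p)u .$$

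Note that $\beta(p+u,p+u')=\langle R_p(u)-R_p(u'),u-u'\rangle$. The next two lemmas hold for every analytic monotone mapping on $\mathbb R^n$.

**Lemma 3.1** *If $\beta(x,x')=0$, then $x-x'\in\mathcal N$. For $d\in\mathcal N$ and all $p$ and $u$,*

$$f(p+d)=f(p)+W(p)d,\quad f'(p+d)=f'(p),\quad R_{p+d}(u)=R_p(u+d)=R_p(u),\quad \langle R_p(u),d\rangle=0 .$$

**Proof.** After translations, let $x'=0$, $f(0)=0$ and $x=d$. The nondecreasing function $t\mapsto\langle f(td),d\rangle$ vanishes on $[0,1]$, and so on $\mathbb R$ by analyticity. Monotonicity then gives

$$\langle f(td),z\rangle+t\langle f(z),d\rangle\le\langle f(z),z\rangle\qquad\text{for all } z,\ t .$$

Taking $z=\pm\delta^i$ shows that $f(td)/t$ has cluster points $w_\pm$ as $t\to\pm\infty$. We obtain $-\langle w_-,z\rangle\le\langle f(z),d\rangle\le-\langle w_+,z\rangle$ for all $z$. So $w_+=w_-=:w$, $f'(z)^Td=-w$ and $\langle w,d\rangle=0$. Since $S(z)\succeq0$, it follows that $S(z)d=0$ and $f'(z)d=W(z)d=w$ for all $z$.

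Every $d\in\mathcal N$ satisfies $\beta(d,0)=0$, so these identities hold for it. They imply the stated formulas. ∎

The second lemma is a discrete analogue of Korn's inequality.

**Lemma 3.2** *Let $D$ be a matrix whose columns $d_i$ satisfy $\beta(p+d_i,p-d_i)\le\eta$. Then $\beta(p+Ds,p+Ds')\le72\eta$ whenever $\|s\|_1,\|s'\|_1\le1/2$.*

**Proof.** The mapping $\varphi(s):=D^T(f(p+Ds)-f(p))$ is monotone, and $0\le\sigma\varphi_i(\sigma\delta^i)\le\eta$ for $\sigma=\pm1$. For $i<k$ and $\sigma,\sigma'=\pm1$, monotonicity gives

$$\sigma'\varphi_k(\sigma\delta^i)+\sigma\varphi_i(\sigma'\delta^k)\le2\eta .$$

The four left-hand sides add up to zero, so each has absolute value at most $6\eta$.

Let $J$ be the skew-symmetric matrix with $J_{ki}=\varphi_k(\delta^i)$ for $i<k$. Then $\psi(s):=\varphi(s)-Js$ is monotone, and $\|\psi(\pm\delta^i)\|_\infty\le12\eta$. Given $s$ with $\|s\|_1\le1/2$, choose $\sigma$ and $i$ with $\sigma\psi_i(s)=\|\psi(s)\|_\infty$. Then

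$$\tfrac12\|\psi(s)\|_\infty\le\langle\psi(s),\sigma\delta^i-s\rangle\le\langle\psi(\sigma\delta^i),\sigma\delta^i-s\rangle\le18\eta .$$

Since $\beta(p+Ds,p+Ds')=\langle\psi(s)-\psi(s'),s-s'\rangle$, the bound follows. ∎

Let $m(d)\in\{2,4,\dots,\infty\}$ be the order of vanishing at $t=0$ of the even function $\beta(x^*+td,x^*-td)$. Lemma 3.2 with columns $td$ and $td'$ gives $m(d+d')\ge\min\{m(d),m(d')\}$. Hence the sets

$$\mathcal E_m:=\{d\mid m(d)\ge m\}\qquad(m=2,4,\dots)$$

form a decreasing chain of subspaces. By Lemma 3.1, $\mathcal E_m=\mathcal N$ for large $m$. We call $\mathcal E_m\cap\mathcal E_{m+2}^\perp$ the *$m$th layer*.

Choose orthonormal coordinates made up of bases of the layers and of $\mathcal N$. Put $b_i:=1/m$ for a coordinate in the $m$th layer and $b_i:=0$ for a coordinate in $\mathcal N$, and let $D_\mu:=\operatorname{diag}(\mu^{b_i})$. A monomial $u^\gamma$ in the $i$th component of a mapping is given the *weight* $\langle b,\gamma\rangle+b_i$.

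For an orthogonal projector $\Pi$, consider the Taylor term of degree $m$ of $u\mapsto\beta(p+\Pi u,p-\Pi u)$ at $0$. We denote its symmetric tensor, arranged as an $n\times n^{m-1}$ matrix, by $M_m(p,\Pi)$.

**Proposition 3.2** *In these coordinates, the following hold.*

(a) *$R_{x^*}$ has no monomial of weight less than one. Its part $R^0$ of weight one is a monotone polynomial mapping, and $\mu^{-1}D_\mu R_{x^*}(D_\mu u)\to R^0(u)$ locally uniformly as $\mu\downarrow0$.*

(b) *The function $\beta^0(u,u'):=\langle R^0(u)-R^0(u'),u-u'\rangle$ depends only on the projections of $u$ and $u'$ onto $\mathcal N^\perp$, and is positive when these differ. For fixed $u'$, it tends to infinity with the projection of $u$.*

(c) *$D_\mu^{-1}(x(\mu)-x^*)$ is bounded as $\mu\downarrow0$.*

(d) *If $\Pi$ projects onto $\mathcal E_m$, then the range of $M_m(x^*,\Pi)$ is the $m$th layer.*

**Proof.** (a) By Lemma 3.1, $R_{x^*}$ involves only the variables and components with $b_i>0$. Lemma 3.2 with $D=D_\mu$ gives $\beta(x^*+D_\mu s,x^*+D_\mu s')=O(\mu)$ for small $s$ and $s'$.

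Suppose that the part $\hat R$ of lowest weight has weight less than one. Then $\langle\hat R(s)-\hat R(s'),s-s'\rangle\equiv0$, so the Jacobian of $\hat R$ is skew-symmetric everywhere. Its second derivatives are then symmetric in one pair of indices and skew-symmetric in another, and so they vanish. But $R_{x^*}(0)=0$, and each weight component of $R'_{x^*}(0)=S(x^*)$ is symmetric. Hence $\hat R=0$, a contradiction. The convergence follows from the Taylor expansion, and monotonicity passes to the limit.

(b) By Lemma 3.1 applied to $R^0$,$$\beta^0(u,u')=0\ \Longrightarrow\ u-u'\in\mathcal N^0,$$

where $\mathcal N^0$ is the common kernel of the symmetric parts of the Jacobians of $R^0$. Since $D_\mu R^0(D_\mu u)=\mu R^0(u)$, this subspace is invariant under every $D_\mu$. If it were larger than $\mathcal N$, it would contain a nonzero vector $d$ of some layer, say the $m$th. Then

$$\beta(x^*+td,x^*-td)=t^m\big(\beta^0(d,-d)+o(1)\big)=o(t^m),$$

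contrary to $m(d)=m$. This proves positivity. The growth follows because $\beta^0(u'+td,u')/t$ is nondecreasing in $t>0$.

(c) The functions $\beta_\mu(u):=\mu^{-1}\beta(x^*+D_\mu u,x^*)$ converge to $\beta^0(u,0)$ uniformly on the unit sphere of $\mathcal N^\perp$. As in (b), there is $c>0$ such that $\beta_\mu(u)\ge c\|u\|$ for small $\mu$ and all $u\in\mathcal N^\perp$ with $\|u\|\ge1$. Proposition 2.1(c) now bounds the component in $\mathcal N^\perp$. The component in $\mathcal N$ tends to zero.

(d) By (a), every monomial $u^\gamma$ of $\beta(x^*+u,x^*-u)$ has $\langle b,\gamma\rangle\ge1$. On $\mathcal E_m$ all variables have $b_i\le1/m$. So the term of degree $m$ involves only the variables of the $m$th layer. It is positive at every nonzero point of that layer, so no such point lies in the left kernel of $M_m(x^*,\Pi)$. ∎

## 4 Nonsingular reformulation

### 4.1 The equations

A *chart* consists of

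- two points $\tilde h,\tilde p\in\mathbb R^n$;
- an orthogonal matrix $U$ with $U^TL_{\tilde h}U=\operatorname{diag}(\alpha_i)$;
- an orthogonal matrix $\tilde E$ and numbers $b_i\in\{0,\frac12,\frac14,\frac16,\dots\}$.

Let $\bar m$ be the largest finite value of $1/b_i$, with $\bar m=2$ if $b=0$. The unknown is $\theta=(A,a,C)$, where

$$A\in\mathfrak n(\tilde h),\qquad a\in\mathbb R^n \text{ with } a_i=0\text{ unless }b_i>0,\qquad C\in\mathbb R^{n\times n}\text{ with }C_{ik}=0\text{ unless }b_i>b_k .$$

By Lemma 2.1, $\theta$ has at most $2n+n(n-1)/2=n(n+3)/2$ coordinates. Put

$$G:=\exp(A)U,\qquad p:=\tilde p+\tilde Ea,\qquad E:=\tilde E(I+C).$$

Let $Y(\theta)$ be the $(4n+1)\times(2n+1)$ matrix of the injective linear map

$$(\tau,x,y)\mapsto\Big(\tau,\ \ G^{-1}x,\ \ G^Ty,\ \ E^{-1}(x-\tau p),\ \ E^T\big[y-\tau f(p)-W(p)(x-\tau p)\big]\Big). \tag{4.1}$$

We give the rows in these five blocks the weights $0$, $\alpha_i$, $1-\alpha_i$, $b_i$ and $1-b_i$, respectively. The weight of row $i$ is denoted by $\omega_i$.

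Let $\mathcal B$ be a set of $2n+1$ row indices such that $Y_{\mathcal B}(\theta)$ is nonsingular, and put $T(\theta):=Y(\theta)Y_{\mathcal B}(\theta)^{-1}$. Thus $T_{ik}$ is the coefficient of row $k\in\mathcal B$ in the expansion of row $i$. Our equations are

$$T_{ik}(\theta)=0\qquad(i\notin\mathcal B,\ \ k\in\mathcal B,\ \ \omega_i>\omega_k), \tag{4.2}$$

$$\partial_u^\gamma\big(E^TR_p(Eu)\big)_i\Big|_{u=0}=0\qquad(|\gamma|\le\bar m-1,\ \ \langle b,\gamma\rangle+b_i<1). \tag{4.3}$$

We call $\theta$ *exact* if $p\in x^*+\mathcal N$ and, for every $\lambda$,

- the columns of $G$ with $\alpha_i\le\lambda$ span the sum $\mathcal X_\lambda$ of the eigenspaces of $L_h$ with eigenvalues at most $\lambda$;
- for $\lambda\ge0$, the columns of $E$ with $b_i\le\lambda$ span $\{d\mid 1/m(d)\le\lambda\}$.

**Lemma 4.1** *Let $\theta$ be exact.*

(a) *Equations (4.3) hold.*

(b) *The rank $\rho(\lambda)$ of the rows of $Y(\theta)$ with weight greater than $\lambda$ depends neither on the chart nor on $\theta$. Call $\mathcal B$ admissible if, for every $\lambda$, it contains exactly $\rho(\lambda)$ indices of weight greater than $\lambda$. If $\mathcal B$ is admissible and $Y_{\mathcal B}(\theta)$ is nonsingular, then (4.2) holds.*

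(c) *There is a neighborhood of $(x^*,y^*)$, independent of the chart and of $\theta$, with the following property. If $(x,y)$ lies in it and all entries of positive weight in $Y(\theta)(1,x,y)$ vanish, then $(x,y)$ solves (1.1).*

**Proof.** (a) By Lemma 3.1, $R_p=R_{x^*}$. In the coordinates of Proposition 3.2, suitably ordered, $E_{ik}=0$ unless $b_i\le b_k$. So passing from $R_p(u)$ to $E^TR_p(Eu)$ does not lower the weight of any monomial.

(b) By Lemma 3.1, the bracket in (4.1) is the same for all $p\in x^*+\mathcal N$. Changing $p$ within this set alters only the rows of weight zero in the fourth block, and only by multiples of $\tau$. Changing $G$ or $E$ to another exact choice replaces each row by a combination of rows of equal or greater weight. Hence the span of the rows with weight greater than $\lambda$ is the same for all exact choices. For admissible $\mathcal B$, the rows in $\mathcal B$ with weight greater than $\omega_k$ are a basis of this span for $\lambda=\omega_k$. This gives (4.2).

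(c) The fourth block gives $x-p\in\mathcal N$. The fifth gives $y=f(p)+W(p)(x-p)$, which equals $f(x)$ by Lemma 3.1. The second and third give $x\in\ker L_h$ and $y\in\ker(I-L_h)$. By Proposition 3.1, all points of these subspaces near $x^*$ and $y^*$ lie in two orthogonal faces of $\mathcal K$. ∎

### 4.2 Nonsingularity

In this subsection, let $\tilde h=h$ and $\tilde p=x^*$, and let $\tilde E$ and $b$ be as in Proposition 3.2. Then $\theta=0$ is exact. Let $\mathcal B$ be admissible with $Y_{\mathcal B}(0)$ nonsingular.

We write vectors of $\mathbb R^{4n+1}$ as $(\tau,x,y,u,v)$. The columns of $U$ serve as the basis for $x$ and $y$, and those of $\tilde E$ as the basis for $u$ and $v$. Let $\Lambda$ be the range of $Y(0)$, and put $R:=R_{x^*}$.

The columns $r^k$ $(k\in\mathcal B)$ of $T(0)$ form a basis of $\Lambda$. The vectors

$$\ell^i:=\delta^i-\sum_{k\in\mathcal B}T_{ik}(0)\,\delta^k\qquad(i\notin\mathcal B)$$

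form a basis of $\Lambda^\perp$. By (4.2), the nonzero entries of $r^k$ have weight at most $\omega_k$, and those of $\ell^i$ have weight at least $\omega_i$. Let $\bar r^k$ and $\bar\ell^i$ be the parts of weight exactly $\omega_k$ and $\omega_i$. The $\bar r^k$ span

$$\Lambda^0:=\lim_{\mu\downarrow0}\Delta_\mu\Lambda,\qquad \Delta_\mu:=\operatorname{diag}(\mu^{-\omega_i}),$$

and the $\bar\ell^i$ span its orthogonal complement.

**Lemma 4.2** *There are $\xi\in\operatorname{int}\mathcal K$ and $\bar u\in\mathbb R^n$ such that*

$$\zeta^0:=\big(1,\ \xi,\ \xi^{-1}-x^*,\ \bar u,\ R^0(\bar u)\big)\in\Lambda^0 .$$

*Moreover,*

$$\langle x,y\rangle=\langle u,v\rangle\qquad\text{for all }(0,x,y,u,v)\in\Lambda^0. \tag{4.4}$$

**Proof.** With $x=x(\mu)$, the vector $\zeta(\mu):=(1,x,f(x),x-x^*,R(x-x^*))$ lies in $\Lambda$. Since $f(x)=\mu x^{-1}-\mu x$, the third block of $\Delta_\mu\zeta(\mu)$ is $\xi(\mu)^{-1}-\mu^{L_h}x$. Here $\mu^{L_h}x\to x^*$. By Propositions 3.1 and 3.2, $\Delta_\mu\zeta(\mu)$ converges along a sequence to a vector of the stated form.

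The identity in (4.4) holds on $\Lambda\cap\{\tau=0\}$ because $W(x^*)$ is skew-symmetric. It also holds on $\Delta_\mu\Lambda\cap\{\tau=0\}$, since $\Delta_\mu$ multiplies both sides by $1/\mu$. A vector of $\Lambda^0$ with $\tau=0$ is a limit of vectors of $\Delta_\mu\Lambda$. Subtracting from them multiples of $\Delta_\mu\zeta(\mu)$ that tend to zero, we may assume that they have $\tau=0$ as well. ∎

We can now prove the central result.

**Theorem 4.1** *Under Assumption A, and for the chart and the set $\mathcal B$ chosen above, the Jacobian of the system (4.2)–(4.3) at $\theta=0$ has full column rank.*

**Proof.** Suppose that $\theta=(A,a,C)\ne0$ lies in the kernel. Give $a_i$ the degree $b_i$ and $C_{ik}$ the degree $b_i-b_k$, and decompose $A$ by degree as in Subsection 2.1. Let $\kappa>0$ be the largest degree that occurs in $\theta$, and let $(A^0,a^0,C^0)$ be the part of that degree. We show that this part is zero, which is a contradiction.

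*Linearization of (4.3).* Put $c:=S(x^*)a$, and let $\dot W$ be the derivative of $W$ at $x^*$ in the direction $a$. The derivative of $E^TR_p(Eu)$ in the direction $\theta$ is

$$\big[R'(u)(a+Cu)+C^TR(u)\big]-\big[c+\dot Wu\big].$$

By Proposition 3.2(a), the first bracket has no monomial of weight less than $1-\kappa$. Its part of weight $1-\kappa$ is obtained by replacing $(R,a,C)$ with $(R^0,a^0,C^0)$, and is a polynomial of degree at most $\bar m-1$.

The linearized equations (4.3) therefore imply that $c+\dot Wu$ has no monomial of weight less than $1-\kappa$. They also imply that its part $c^0+W^0u$ of weight $1-\kappa$ satisfies

$$(R^0)'(u)X(u)=-(C^0)^TR^0(u)+c^0+W^0u,\qquad X(u):=a^0+C^0u. \tag{4.5}$$

The matrix $W^0$ is skew-symmetric, because entries $(i,k)$ and $(k,i)$ of $\dot W$ have the same weight.

*Linearization of (4.2).* Differentiating (4.1) gives $Y(s\theta)=(I-sZ)Y(0)+O(s^2)$, where

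$$Z(\tau,x,y,u,v):=\big(0,\ \ Ax,\ \ -A^Ty,\ \ \tau a+Cu,\ \ -C^Tv+\tau c+\dot Wu\big).$$

By the previous step, $Z$ raises the weights $\omega$ by at most $\kappa$. The part $Z^0$ that raises them by exactly $\kappa$ is given by the same formula with $A^0,a^0,C^0,c^0,W^0$.

The derivative of $T_{ik}$ in the direction $\theta$ is $-\langle\ell^i,Zr^k\rangle$. If $\omega_i=\omega_k+\kappa$, this derivative is zero by hypothesis, and comparison of weights shows that it equals $-\langle\bar\ell^i,Z^0\bar r^k\rangle$. If $\omega_i\ne\omega_k+\kappa$, the latter inner product vanishes trivially. Consequently,

$$Z^0\Lambda^0\subset\Lambda^0. \tag{4.6}$$

*The part $A^0$ vanishes.* The matrix $(A^0)^T$ lowers the eigenvalues of $L_h$ by $\kappa$. Since $L_h\succeq0$ and $L_hx^*=0$, we have $(A^0)^Tx^*=0$. So the term produced by the regularization drops out, and (4.5) gives

$$Z^0\zeta^0=\big(0,\ A^0\xi,\ -(A^0)^T\xi^{-1},\ X(\bar u),\ (R^0)'(\bar u)X(\bar u)\big).$$

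By (4.6), (4.4) and the monotonicity of $R^0$,

$$-\langle A^0\xi,(A^0)^T\xi^{-1}\rangle=\langle X(\bar u),(R^0)'(\bar u)X(\bar u)\rangle\ge0 .$$

Lemma 2.1 yields $A^0=0$.

*The parts $a^0$ and $C^0$ vanish.* Let $\phi_t$ be the flow of the affine vector field $X$. By (4.5),

$$\exp(tZ^0)\zeta^0=\big(1,\ \xi,\ \xi^{-1}-x^*,\ \phi_t(\bar u),\ R^0(\phi_t(\bar u))\big),$$

and this vector lies in $\Lambda^0$. Applying (4.4) to its difference from $\zeta^0$ gives $\beta^0(\phi_t(\bar u),\bar u)=0$. The field $X$ takes values in $\mathcal N^\perp$, so Proposition 3.2(b) shows that $\phi_t(\bar u)=\bar u$.

Next, (4.5) and the skew-symmetry of $W^0$ give $\frac{d}{dt}\beta^0(\phi_t(u),\phi_t(u'))=0$ for all $u$ and $u'$. Hence $\beta^0(\bar u+\exp(tC^0)d,\bar u)$ is independent of $t$ for every $d$. By Proposition 3.2(b), the polynomial $\exp(tC^0)d-d$, which takes values in $\mathcal N^\perp$, is bounded. Thus $C^0=0$, and then $a^0=X(\bar u)=0$. ∎

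## 5 Quadratically convergent algorithm

### 5.1 Construction of the system

The chart in Theorem 4.1 depends on the unknown point $x^*$. We now show that a nearby chart can be computed from a single point near the path. Put $\mu_j:=2^{-j}$ and $\eta_j:=j^{-1/2}$. To *pivot* on a list of rows means to select a row of the list that is farthest from the span of the rows already selected.

**Procedure 5.1** *The input is $x^{(j)}\in\operatorname{int}\mathcal K$ with $\|F_{\mu_j}(x^{(j)})\|\le\mu_j^3$.*

**(Step 1)** Compute the spectral factorization $x^{(j)}=\sum_i\lambda_ic_i$. Let $t_i$ be a fraction of smallest denominator within $\eta_j$ of $\log\lambda_i/\log\mu_j$. Set $\tilde h:=\sum_it_ic_i$ and $\tilde p:=x^{(j)}$. Choose $U$ and an orthonormal basis of $\mathfrak n(\tilde h)$.

**(Step 2)** Set $\Pi:=I$. For each even $m$ with $2\le m\le\sqrt j$, in increasing order, take the left singular vectors of $M_m(\tilde p,\Pi)$ with singular values greater than $\eta_j$ as columns of $\tilde E$ with $b_i=1/m$. Then let $\Pi$ project onto the orthogonal complement of all columns chosen so far. At the end, complete $\tilde E$ by columns with $b_i=0$. If $f$ is affine, fix $C=0$.

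**(Step 3)** Go through the weights in decreasing order. For each weight, pivot on the rows of $Y(0)$ with that weight as long as the distance exceeds $\eta_j$. Let $\mathcal B$ be the set of selected rows.

**(Step 4)** Pivot $\dim\theta$ times on the rows of the Jacobian of (4.2)–(4.3) at $0$. Write the selected equations as $\Phi_j(\theta)=0$.

**(Step 5)** Let $\sigma$ be the vector $Y_{\mathcal B}(0)(1,\tilde p,f(\tilde p))$ with its entries of positive weight replaced by zero. Define $w_j(\theta):=(x,y)/\tau$, where $(\tau,x,y)=Y_{\mathcal B}(\theta)^{-1}\sigma$.

Let $P_{\mathcal K}$ be the projection onto $\mathcal K$, and let

$$H_{\rm NR}(x,y):=\big(x-P_{\mathcal K}(x-y),\ f(x)-y\big)$$

be the natural residual, whose zeros are the solutions of (1.1). We consider the iteration

$$\theta^0:=0,\qquad\theta^{k+1}:=\theta^k-\Phi_j'(\theta^k)^{-1}\Phi_j(\theta^k),\qquad w^k:=w_j(\theta^k), \tag{5.1}$$

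together with the test

$$\|w^k-w^{k-1}\|+\|H_{\rm NR}(w^k)\|\le2^{-2^k}. \tag{5.2}$$

**Theorem 5.1** *Let Assumption A hold. For all sufficiently large $j$, Procedure 5.1 is well-defined and produces a square system $\Phi_j(\theta)=0$ in at most $n(n+3)/2$ unknowns with the following properties.*

(a) *It has a root $\theta_j^*$ at which its Jacobian is nonsingular, and $w_j(\theta_j^*)$ solves (1.1).*

(b) *The iterates $\theta^k$ in (5.1) converge Q-quadratically to $\theta_j^*$, and (5.2) holds for all $k\ge1$.*

**Proof.** We attach the index $j$ to the objects computed from $x^{(j)}$.

*The chart is nearly exact.* By Proposition 2.1, $\|x^{(j)}-x(\mu_j)\|\le\mu_j^2$ and $\|x^{(j)}-x^*\|=O(2^{-j/q})$. The spectral values of $x(\mu_j)$ are at least a constant times $\mu_j$. So Proposition 3.1 gives $\log x^{(j)}/\log\mu_j=h+O(1/j)$. The spectral values of $h$ are rational, $\eta_j\to0$ and $1/j=o(\eta_j)$. Hence Step 1 finds these values exactly for large $j$, and $\tilde h_j=h+O(1/j)$.

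Cauchy's estimates give a constant $c_0$ such that

$$\|M_m(p,\Pi)-M_m(x^*,\Pi')\|\le c_0^m\big(\|p-x^*\|+\|\Pi-\Pi'\|\big)$$

for all $m$, all $p$ near $x^*$ and all orthogonal projectors $\Pi,\Pi'$. We apply Proposition 3.2(d) successively to the finitely many $m$ up to the last nonzero layer. For large $j$, Step 2 finds each of these layers with the correct dimension and with error $O(2^{-j/q})$. For the remaining $m\le\sqrt j$, the exact matrix is zero. The computed one has norm $O(c_0^{\sqrt j}2^{-j/q})$, which is less than $\eta_j$, so no further layer is found. If $f$ is affine, $M_m$ does not depend on $p$ and the layers are found exactly.

*There is an exact $\theta_j^*=O(1/j)$.* By (J2), $\tilde h_j$ lies in the orbit of $h$ under the stabilizer of $e$. This orbit is a compact submanifold, so $\tilde h_j=g_jh$ for some $g_j=I+O(1/j)$ in that stabilizer. By the inverse function theorem,

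$$g_j^{-1}=\exp(A_+)\exp(A_-),$$

where $A_+\in\mathfrak n(h)$, $A_-$ has only parts of nonpositive degree, and both are $O(1/j)$. Put $A:=g_jA_+g_j^{-1}\in\mathfrak n(\tilde h_j)$. Then

$$\exp(A)\,g_j\mathcal X_\lambda=\exp(-A_-)\mathcal X_\lambda=\mathcal X_\lambda ,$$

which is the condition on $G$.

Each subspace $\{d\mid 1/m(d)\le b_k\}$ is the graph of a linear map of norm $O(1/j)$ over its computed approximation. Lifting the $k$th column of $\tilde E_j$ to this graph defines the $k$th column of $C$. For affine $f$ this gives $C=0$. Finally, the columns of $\tilde E_j$ with $b_i>0$ span a subspace close to $\mathcal N^\perp$. So there is $a=O(1/j)$ with $p\in x^*+\mathcal N$.

*Passage to a subsequence.* It suffices to show that every infinite set of indices contains an infinite subset on which the assertions hold. By compactness, we may assume that $U_j$, $\tilde E_j$ and the basis of $\mathfrak n(\tilde h_j)$ converge. We may also assume that $\alpha$, $b$ and all pivoting decisions are independent of $j$. The limit is a chart of the kind used in Subsection 4.2. Let $Y$ denote its matrix (4.1).

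*The set $\mathcal B$ is admissible.* Suppose that the rows selected so far in Step 3 are independent in $Y(0)$ and span all of its rows with weight greater than the current one.

If they do not yet span the rows of the current weight, the largest distance has a positive limit. So another row is selected, and independence in $Y(0)$ is preserved.

If they do span these rows, then by Lemma 4.1(b) the same is true in $Y_j(\theta_j^*)$. Since $Y_j(0)=Y_j(\theta_j^*)+O(1/j)$, all distances are $O(1/j)$ and hence less than $\eta_j$. So Step 3 moves to the next weight.

By induction, $\mathcal B$ is admissible and $Y_{\mathcal B}(0)$ is nonsingular.

*Proof of (a).* The functions in (4.2)–(4.3) converge to those of the limit chart, with their first two derivatives, uniformly near $0$. By Theorem 4.1, the limit Jacobian has full column rank. So every distance in Step 4 has a positive limit, and $\Phi_j'(0)$ converges to a nonsingular matrix. Hence $\Phi_j'(\theta_j^*)$ is nonsingular. Lemma 4.1 shows that all of (4.2)–(4.3) hold at $\theta_j^*$.

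The entries of positive weight in $Y(0)(1,x^*,y^*)$ vanish. Therefore the vector $(\tau,x,y)$ in Step 5, taken at $\theta_j^*$, tends to $(1,x^*,y^*)$. By (4.2), the entries of positive weight in $T_j(\theta_j^*)\sigma$ vanish as well. Lemma 4.1(c) shows that $w_j(\theta_j^*)$ is a solution.

*Proof of (b).* Put $\epsilon_k:=\|\theta^k-\theta_j^*\|$, so that $\epsilon_0=O(1/j)$. The uniform convergence gives a constant $c$, independent of $j$, such that $\epsilon_{k+1}\le c\epsilon_k^2$ and such that $w_j$ and $H_{\rm NR}\circ w_j$ are $c$-Lipschitz near $0$. The left-hand side of (5.2) is then at most

$$3c\epsilon_{k-1}\le3(c\epsilon_0)^{2^{k-1}} .$$

This is at most $2^{-2^k}$ once $c\epsilon_0\le1/12$. ∎

### 5.2 Global convergence and cost

**Algorithm 5.1**

**(Step 0)** Set $x^{(0)}:=e$ and $j:=1$.

**(Step 1)** Starting from $x^{(j-1)}$, apply the damped Newton method of Proposition 2.1(a) to find $x^{(j)}$ with $\|F_{\mu_j}(x^{(j)})\|\le\mu_j^3$.

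**(Step 2)** Apply Procedure 5.1. Then compute $w^0,w^1,\dots$ by (5.1) as long as (5.2) holds.

**(Step 3)** If (5.2) fails or some operation in Step 2 is undefined, increase $j$ by one and return to Step 1.

By a *directional derivative* of order $l$ we mean a number $\langle d_0,f^{(l)}(p)[d_1,\dots,d_l]\rangle$. The case $l=0$ is included.

**Theorem 5.2** *Let Assumption A hold. Then Algorithm 5.1 visits Step 3 only finitely often. In its last execution of Step 2, the iterates converge to a solution $\bar w$ of (1.1), and*

$$\|w^k-\bar w\|\le2^{-2^k}\qquad(k\ge1).$$

*Apart from one evaluation of $H_{\rm NR}$, each of these iterations has the following cost, with absolute implied constants.*

(a) *In general, it needs $O(n^6)$ arithmetic operations and $O(n^4)$ directional derivatives, whose orders are bounded independently of $k$.*

(b) *If $f$ is a polynomial mapping, the total cost is polynomial in the length of its dense coefficient list.*

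(c) *If $f$ is affine and $\mathcal K$ is a product of second-order cones, the total cost is $O(n^3)$.*

**Proof.** Step 1 is finite by Proposition 2.1(a). By Theorem 5.1, the algorithm cannot leave Step 2 once $j$ is large. So some execution of Step 2 satisfies (5.2) for all $k$. Its iterates form a Cauchy sequence, and their limit $\bar w$ is a zero of $H_{\rm NR}$. Moreover,

$$\|w^k-\bar w\|\le\sum_{l>k}2^{-2^l}\le2^{-2^k}.$$

(a) Since $A^n=0$, the matrix $\exp(A)$ and its at most $n$ partial derivatives cost $O(n^5)$ operations. The matrix $T$ and each of its $O(n^2)$ partial derivatives then cost $O(n^3)$. They use the $O(n^3)$ partial derivatives of $f$ at $p$ up to order two. Each selected equation of (4.3), and each of its partial derivatives, is a combination of a bounded number of directional derivatives of order at most $\bar m$. The Newton system has order $O(n^2)$ and is solved in $O(n^6)$ operations.

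(b) If $f$ has degree $d\ge1$, then $M_m=0$ for $m>d+1$. Thus $\bar m\le d+1$ in every computed chart. Each directional derivative is obtained by differentiating the coefficient list at most $d+1$ times.

(c) Here $C=0$, so there are at most $2n$ unknowns, and the equations (4.3) do not depend on $\theta$. In a second-order cone block where $\tilde h$ has distinct spectral values, with spectral vectors $c_1,c_2$ in increasing order, $\mathfrak n(\tilde h)$ consists of the matrices $zc_1^T+c_2z^T$ with $z\perp c_1,c_2$. In the other blocks it is zero. These matrices commute, have rank at most two and have zero cube.

Choose the basis of $\mathfrak n(\tilde h)$ block by block. Then each partial derivative of $Y$ has the form $-ZY$, with a fixed matrix $Z$ of rank at most four. Once $T$ has been computed in $O(n^3)$ operations, each Jacobian entry $-\langle\ell^i,Zr^k\rangle$ costs $O(n)$. The Newton system costs $O(n^3)$. ∎

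Thus, after the initial phase, $\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations give a point within distance $\varepsilon\le1/4$ of an exact solution.

## 6 Concluding Remarks

The results apply to the minimization of a convex analytic function on $\mathbb R^s$ under affine second-order cone or semidefinite constraints, provided that a Karush-Kuhn-Tucker point exists. As in [8, Section 6], one writes each free variable as a difference of two nonnegative variables. The resulting problem has an unbounded solution set, so the convergence theorems of [8] do not cover it. It does satisfy Assumption A. Programs with nonlinear convex constraints are not covered in general, because their mapping is monotone only for multipliers in the cone.

Since $\theta_j^*$ is a nonsingular root, it is stable under errors in the data. Fix a large $j$ and all choices made in Procedure 5.1. Replace $f$ by a smooth mapping, not necessarily monotone, whose derivatives up to order $\bar m$ differ from those of $f$ by at most $\delta$ near the points involved. For small $\delta$, the implicit function theorem shows that the output is within $O(\delta)$ of a solution of the original problem.

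Our estimates concern only the final phase. The initial phase uses spectral and singular value decompositions and tensors of growing order, and it may be very long. We have not tested the method numerically. Bounding this phase in terms of a condition number remains open.

Finally, we show that infinite differentiability is not enough, even for $n=1$. The argument is a monotone version of the adversary construction for bisection; compare [18].

**Proposition 6.1** *Let $\mathcal K=[0,\infty)$. Consider a deterministic method that chooses points $x_1,x_2,\dots$, each from the values of $f$ and all its derivatives at the earlier points. There is a nondecreasing $C^\infty$ function $f$ such that (1.1) has a unique solution $(\bar x,0)$ and $|x_k-\bar x|\ge5^{-k}/2$ for all $k$.*

**Proof.** Put $I_0:=[1,2]$ and $\epsilon_k:=2^{-k^2}$. Let $f=-\epsilon_0$ to the left of $I_0$ and $f=\epsilon_0$ to its right.

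Suppose that $f$ is defined outside a closed interval $I_{k-1}$ that contains none of $x_1,\dots,x_{k-1}$. Then $x_k$ is determined. Divide $I_{k-1}$ into five equal parts, and let $I_k$ be the second or the fourth, whichever is farther from $x_k$. Its distance from $x_k$ is at least $5^{-k}/2$.

Extend $f$ to $I_{k-1}\setminus I_k$ by rescaled copies of a fixed increasing $C^\infty$ step function that is flat at both ends. It rises from $-\epsilon_{k-1}$ to $-\epsilon_k$ on the left piece, and from $\epsilon_k$ to $\epsilon_{k-1}$ on the right piece.

Let $\bar x$ be the common point of all $I_k$, and put $f(\bar x):=0$. On $I_{k-1}\setminus I_k$, the $l$th derivative of $f$ is $O(5^{kl}\epsilon_{k-1})$, which tends to zero. Hence $f$ is $C^\infty$. It is negative to the left of $\bar x$ and positive to the right, so $(\bar x,0)$ is the only solution. ∎
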